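# Co-clustering of Fuzzy Lagged Data: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaham, Sarne and Ben-Moshe state that their Monte-Carlo algorithm recovers an optimal fuzzy lagged co-cluster of any matrix, with no extra rows, at most twice the columns and at most twice the error. This theorem cannot be proved at full strength, because it is false. We give matrices on which the algorithm meets the guarantee with probability zero, and we show that no polynomial-time algorithm meets it unless NP = RP. We then prove a corrected theorem by one union bound and the triangle inequality. It keeps the exact rows and lags, the error bound, the formula for the number of iterations and the success probability. It adds two hypotheses and weakens the column ratio. Neither hypothesis can be deleted, and the new ratio is tight.

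## 1. Introduction

Objects recorded over time often follow a common pattern, each with its own delay, and the delay may drift a little between readings. A *fuzzy lagged co-cluster* is a set of rows that follow such a pattern over a set of columns.

Shaham, Sarne and Ben-Moshe [1] introduced this model and the **FLC** algorithm for mining it. Each iteration of FLC grows a cluster from a random row and a random set $S$ of columns. Let $\beta$ and $\gamma$ be the minimum fractions of rows and columns in a cluster. Their main result is the following.

> **The FLC guarantee** [1, Theorem 2]. Consider an optimal cluster of error $w$, with rows $I^*$, lags $T^*$, columns $J^*$ and a discriminating set $S$. After $N\ge 2\ln 2/(\beta\gamma^{|S|})$ iterations, with probability at least $1/2$, FLC has found a cluster of error $2w$ with
> $$I=I^*,\qquad T=T^*,\qquad J\supseteq J^*,\qquad |J|\le 2|J^*|.$$

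The polynomial run-time rests on [1, Theorem 1], which asserts that discriminating sets of logarithmic size are abundant.

Our aim was a simpler proof of this guarantee. **We do not prove it as stated, since both it and [1, Theorem 1] are false**, even without fuzziness. We give a short proof of a corrected version, for a modified algorithm. The statement changes in three ways.

1. Rows outside the cluster must miss its pattern on a fixed fraction of $J^*$. Without this hypothesis the task is NP-hard (Theorem 1).
2. One column of the cluster must be free of fuzziness. This is automatic in the non-fuzzy model, and cannot be deleted in general (Observation 3).
3. The column ratio $2$ becomes $1/\gamma$, which is tight (Theorem 3).

Section 2 gives the model and the hardness result. Section 3 gives the algorithm and the corrected guarantee, Theorem 2. Section 4 contains the counterexamples, Section 5 reviews related work, and Section 6 concludes.

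## 2. Model

Let $A$ be a real $m\times n$ matrix, let $F\ge0$ be an integer, and let $0<\beta,\gamma\le1$ satisfy $\beta m\ge2$ and $\gamma n\ge2$. Write $[n]=\{1,\dots,n\}$.

A *lagged row* is a pair $u=(i,t)$ of a row $i\in[m]$ and an integer $t$ with $|t|<n$. There are fewer than $2mn$ of them. The *window* of $u$ at column $j$ is
$$W_u(j)=\{A_{i,j+t+f}\;:\;|f|\le F,\ j+t+f\in[n]\}.$$
Let $d_u(j,y)$ be the distance from the number $y$ to $W_u(j)$. It is infinite if the window is empty.

**Definition 1.** A *cluster of error $w$* is a pair $(U,J)$ with the following properties.

- **Size:** $U$ is a set of lagged rows involving at least $\beta m$ rows, and $J$ is a set of at least $\gamma n$ columns.
- **Error:** there are real *profiles* $R_u$ and $C_j$ with $d_u(j,R_u+C_j)\le w$ for all $u\in U$ and $j\in J$.

A cluster is *optimal* if it maximizes a given increasing function $\mu$ of its dimensions.

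The set $U$ records both $I$ and $T$, so $U=U^*$ means $I=I^*$ and $T=T^*$. We apply the shift $t+f$ to the matrix, as do the algorithm and the defining ratio formula of [1]; Definition 3 there prints it on $C$. Adding a constant to all lags and subtracting it from all columns only relabels a cluster. When $F=0$ and all lags are equal, we therefore take them to be zero.

**Definition 2.** Let $(U^*,J^*)$ be a cluster of error $w$ with profiles $R^*,C^*$. For a lagged row $u$ and a real offset $r$, put
$$K(u,r)=\{j\in J^*: d_u(j,r+C^*_j)\le 3w\}.$$

- For $0<\rho<1$, the cluster is *$\rho$-separated* if $|K(u,r)|\le\rho|J^*|$ for all $u\notin U^*$ and all $r$.
- A column $a\in J^*$ is *sharp* if $|A_{i,a+t}-R^*_u-C^*_a|\le w$ for all $u=(i,t)\in U^*$.

Both notions are implicit in [1]. Its sampling argument needs separation. Its column phase reads the reference column without fuzziness, and its Subsection 3.4.2 assumes such columns explicitly. When $F=0$, every column of $J^*$ is sharp.

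### 2.1 Hardness Results

**Observation 1.** Let $F=0$. If $(i,t)$ and $(i',t')$ satisfy the error condition on columns $j$ and $j'$, then
$$|A_{i,j+t}-A_{i,j'+t}-A_{i',j+t'}+A_{i',j'+t'}|\le4w. \tag{1}$$

*Proof.* The profiles cancel in this sum, leaving four errors of size at most $w$. ∎

For a 0/1 matrix $B$, define its *encoding* $A$ by $A_{i,j}=2^j$ if $B_{i,j}=1$, and $A_{i,j}=2^{in+j}$ otherwise.

**Observation 2.** For $F=0$, the clusters of error $0$ in the encoding are exactly the all-ones submatrices of $B$ that meet the size condition.

*Proof.* An all-ones submatrix has profiles $R=0$ and $C_j=2^j$.

Conversely, take distinct lagged rows $(i,t),(i',t')$ and distinct columns $j,j'$ of a cluster. By (1),
$$A_{i,j+t}+A_{i',j'+t'}=A_{i,j'+t}+A_{i',j+t'}.$$
A sum of two powers of two determines its summands, and the entries of a row are distinct. Hence $A_{i,j+t}=A_{i',j+t'}$. Comparing exponents modulo $n$ gives $t=t'$, so $i\ne i'$. Equal entries in different rows both come from ones of $B$. ∎

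**Theorem 1.** *Suppose a randomized polynomial-time algorithm finds a cluster of error $2w$, with probability at least $1/2$, whenever a cluster of error $w$ exists. Then NP = RP. This holds even for $F=w=0$, $\beta=1/2$, $\gamma=1/8$, and matrices whose clusters have at most $n/4$ columns.*

*Proof.* Deciding whether a graph with $v$ vertices and $e$ edges has a $\kappa$-clique is NP-complete [9]. We may assume $3\le\kappa\le v$ and $\binom\kappa2\le e$.

Form the $e\times v$ matrix with a one wherever the vertex is not an end of the edge. Append $e-\binom\kappa2$ all-ones rows and $\kappa$ all-ones columns. Then pad with zeros to size $2e\times8v$. At most $2v=n/4$ columns are nonzero.

An all-ones submatrix with at least $\beta m=e$ rows and $\gamma n=v$ columns exists exactly when some $\binom\kappa2$ edges all avoid some $v-\kappa$ vertices. This says that the remaining $\kappa$ vertices form a clique. By Observation 2, we can run the algorithm on the encoding and check its answer. This decides the clique problem with one-sided error. ∎

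Thus, unless NP = RP, no change of algorithm rescues the polynomial-time guarantee for all matrices, whatever the objective $\mu$.

## 3. The Modified FLC Algorithm

### 3.1 The Algorithm

The algorithm keeps the phases of FLC. It samples columns with replacement, tries every alignment of the seed row, and tries every reference column.

**Algorithm A.** Repeat the following $N$ times.

1. *Seeding.* Choose $p\in[m]$ and $s_1,\dots,s_k\in[n]$ uniformly and independently. Run steps 2 and 3 for every lag $\tau$ and every choice of values $c_\ell\in W_{(p,\tau)}(s_\ell)$, $\ell\in[k]$.
2. *Addition of rows.* Let $U$ consist of the lagged rows $u$ for which some real $r$ satisfies
$$d_u(s_\ell,\,r+c_\ell)\le2w\quad\text{for all }\ell\in[k].$$
3. *Addition of columns.* For each $a\in[n]$ such that all entries $A_{i,a+t}$ with $(i,t)\in U$ exist, let $J$ consist of the columns $j$ for which some real $c$ satisfies
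$$d_u(j,\,A_{i,a+t}+c)\le2w\quad\text{for all }u=(i,t)\in U.$$
Output $(U,J)$ if it meets the size condition.

Every output has error $2w$, since step 3 exhibits its profiles.

### 3.2 Run-time

Each test in steps 2 and 3 asks whether several sets, each a union of at most $2F+1$ intervals, have a common point. Sorting the endpoints decides this. Step 1 makes at most $2n(2F+1)^k$ choices, so the total time is $N(2F+1)^k\operatorname{poly}(m,n,k,F)$.

For fixed $\beta,\gamma,\rho$ and $F$, Theorem 2 allows $k=O(\log mn)$. The run-time is then polynomial, though larger than that of FLC.

### 3.3 Sub-optimality of the Algorithm

**Theorem 2.** *Let $(U^*,J^*)$ be a $\rho$-separated cluster of error $w$ with a sharp column. Suppose that*
$$4mn(2F+1)\,k\rho^{k-1}\le1\qquad\text{and}\qquad N\ge\frac{2\ln2}{\beta\gamma^k}.$$
*Then, with probability at least $1/2$, Algorithm A outputs a cluster $(U,J)$ of error $2w$ with*
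$$U=U^*,\qquad J\supseteq J^*,\qquad |J|\le|J^*|/\gamma.$$

*Proof.* In a given iteration, with probability at least $\beta\gamma^k$, some lagged row $\pi=(p,\tau)$ lies in $U^*$ and every $s_\ell$ lies in $J^*$. Condition on this event. The $s_\ell$ are now independent and uniform on $J^*$.

*The sample.* For each lagged row $u$, let
$$O_u=\{r: s_1,\dots,s_k\in K(u,r)\}.$$
This is a finite union of closed bounded intervals. If it is nonempty, its least element equals $x-C^*_{s_\ell}-3w$ for some $\ell$ and some $x\in W_u(s_\ell)$.

Fix $u\notin U^*$, the index $\ell$, and the position of $x$ in its window. The number $r=x-C^*_{s_\ell}-3w$ then depends only on $s_\ell$. By separation, the other $k-1$ samples all lie in $K(u,r)$ with probability at most $\rho^{k-1}$. Therefore
$$\Pr[\,O_u\ne\emptyset\text{ for some }u\notin U^*\,]\le 2mn\cdot k\cdot(2F+1)\cdot\rho^{k-1}\le\tfrac12. \tag{2}$$
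Suppose that this event does not occur.

*The rows.* Since $\pi\in U^*$, one of the choices in step 1 has $|c_\ell-R^*_\pi-C^*_{s_\ell}|\le w$ for all $\ell$. For that choice, each $u\in U^*$ passes step 2 with $r=R^*_u-R^*_\pi$. Conversely, if $u$ passes with offset $r$, then $r+R^*_\pi\in O_u$, so $u\in U^*$. Hence $U=U^*$.

*The columns.* Let $a$ be sharp and let $j\in J^*$. With $c=C^*_j-C^*_a$, the number $A_{i,a+t}+c$ is within $w$ of $R^*_u+C^*_j$ for every $u=(i,t)\in U^*$. So $j$ passes step 3, and $J\supseteq J^*$. Also $|J|\le n\le|J^*|/\gamma$.

Each iteration thus succeeds with probability at least $\beta\gamma^k/2$. All $N$ fail with probability at most $\exp(-N\beta\gamma^k/2)\le1/2$. ∎

**Remark 1.** For $F=0$, the proof also covers FLC itself, with columns sampled with replacement. Given $p$, relabel the cluster so that $\pi$ has lag zero. Every column of $J^*$ is sharp, so $\tau=0$ and any sampled column $a$ suffice. These are the choices that FLC makes.

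### 3.4 Extensions

#### 3.4.1 Separation from Optimality

Theorem 2 does not use optimality. For an objective that strongly favors rows, optimality supplies the separation.

**Corollary 1.** *Let $\mu=|J|/\psi^{|U|}$ with $0<\psi<1/3$. An optimal cluster with $\psi|J^*|\ge\gamma n$ is $3\psi$-separated. Hence Theorem 2 applies to it if it has a sharp column, and always when $F=0$.*

*Proof.* Suppose $u\notin U^*$ and $|K(u,r)|>3\psi|J^*|$. For one of the offsets $r'\in\{r-2w,r,r+2w\}$, more than $\psi|J^*|$ columns of $J^*$ satisfy $d_u(j,r'+C^*_j)\le w$. These columns and $U^*\cup\{u\}$ form a cluster of error $w$ with larger $\mu$, a contradiction. ∎

#### 3.4.2 Clusters Without a Sharp Column

The sharp column serves only to fix the offsets of the rows. Without it, the offsets can be ambiguous.

**Observation 3.** If the sharp column is deleted from the hypotheses of Theorem 2, then no algorithm that outputs polynomially many clusters achieves its conclusion.

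*Proof.* Let $F=1$, $w=0$, $\beta=1$, $\gamma=1/6$ and $n=6m$, with $m$ even. Split the columns into consecutive triples, numbered $b\in[2m]$. Take reals $y_{i,0},y_{i,1},z_b$ and a supply of fillers, all linearly independent over $\mathbb Q$.

In row $i$, for $e\in\{0,1\}$ and $b\ne2i-e$, place $y_{i,e}+z_b$ in triple $b$. It goes at the left end if $b+e$ is even, and at the right end otherwise. Every remaining cell gets its own filler.

Let $U^*$ consist of all rows with lag zero. For $\sigma\in\{0,1\}^m$ with $m/2$ ones, let $J_\sigma$ consist of the middle columns of the triples $2i-1+\sigma_i$, $i\in[m]$. Then $(U^*,J_\sigma)$ has error $0$, with profiles $y_{i,\sigma_i}$ and $z_b$.

This cluster is $1/2$-separated. If $K((i,t),r)$ contains two columns, linear independence forces $r=y_{i,e}$ for some $e$. A window with $t>0$ misses the left end of its own triple, and one with $t<0$ misses the right end. So for $t\ne0$ only triples of one parity contribute, and these make up half of $J_\sigma$.

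No cluster of error $0$ on $U^*$ contains the middle columns of both triples $2i-1$ and $2i$. Indeed, the difference between the two chosen entries would be the same in every row, yet in row $i$ it involves a basis element found in no other row. Each output therefore recovers at most one $J_\sigma$. Recovering each with probability $1/2$ requires at least $\frac12\binom m{m/2}$ outputs in expectation. ∎

This observation concerns Theorem 2 as stated. We do not claim that the clusters $(U^*,J_\sigma)$ are optimal.

## 4. Counterexamples

Throughout this section $F=0$. We use two items from [1].

- A set $S\subseteq J^*$ is *discriminating* with respect to a cluster row $p$ if the lagged rows that, together with $p$, satisfy the error condition on $S$ are exactly those of $U^*$.
- FLC gives its seed row lag zero. Having found $U$, it picks $s\in S$. It then adds every column $j$ for which the numbers $A_{i,j+t}-A_{i,s+t}$, $(i,t)\in U$, lie in an interval of length $4w$.

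### 4.1 Column Overhead

Let $q\ge4$, $h\ge2$ and $m=n=qh$. Take $\beta=1$, $\gamma=1/q$ and any $w$ with $1\le w<2$. Partition $[n]$ into $h$ blocks of size $q$, and set
$$A_{i,j}=10j^2+E_{i,j},\qquad E_{i,j}=\begin{cases}2&\text{if } i=j,\\-2&\text{if } i\ne j\text{ lie in the same block},\\0&\text{otherwise.}\end{cases}$$
Let $U^*$ consist of all rows with lag zero. A *transversal* is a set with exactly one column from each block.

**Theorem 3.** *For this matrix and every objective $\mu$:*

1. *The optimal clusters are exactly the pairs $(U^*,J^*)$ with $J^*$ a transversal. Each is $1/2$-separated, and every $S\subseteq J^*$ with $|S|\ge2$ is discriminating.*
2. *Every output of FLC with $U=U^*$ has $|J|\ge n-q+1>2|J^*|$. So, for every $N$, the conclusion of the FLC guarantee has probability zero.*
3. *Let $1\le\alpha<1/\gamma$. Suppose an algorithm outputs at most $L$ clusters and, for each optimal $J^*$, with probability at least $1/2$ outputs some $J\supseteq J^*$ with $|J|\le\alpha|J^*|$. Then $L\ge\frac12(q/\alpha)^h$.*

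*Proof.* *Part 1.* The quadratic terms contribute $20(j-j')(t-t')$ to the sum in (1), and $E$ contributes at most $8$ in absolute value. If $j\ne j'$ and $t\ne t'$, the sum has absolute value at least $12>4w$. Rows with different lags therefore never fit together on two columns. Since $\beta=1$, every cluster of error $w$ has $U=U^*$, and any two or more of its columns form a discriminating set.

If $j\ne j'$ lie in one block, then rows $j,j'$ and columns $j,j'$ give the sum $8>4w$. So a cluster has at most one column per block. It needs $\gamma n=h$ columns, so they form a transversal.

Conversely, on a transversal, row $i$ of $E$ has exactly one nonzero entry $e_i=\pm2$. The profiles $R^*_i=e_i/2$ and $C^*_j=10j^2$ give error $1\le w$. All these clusters have the same dimensions, so all are optimal.

For $t\ne0$, the numbers $A_{i,j+t}-C^*_j=20jt+10t^2+E_{i,j+t}$ at distinct $j$ differ by at least $16>6w$. Thus $|K((i,t),r)|\le1\le h/2$, which proves separation.

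*Part 2.* Let $s$ be the reference column chosen by FLC, and let $j$ lie in another block. Columns $j$ and $s$ of $E$ have disjoint supports. Hence every $A_{i,j}-A_{i,s}$ is within $2$ of $10(j^2-s^2)$, and FLC adds $j$. Counting $s$ as well gives $|J|\ge n-q+1$. Finally,
$$n-q+1-2h=(q-2)(h-1)-1>0.$$

*Part 3.* A set $J$ with $n_b$ columns in block $b$ contains $\prod_b n_b\le(|J|/h)^h$ transversals. An output with $|J|\le\alpha h$ thus covers at most $\alpha^h$ of the $q^h$ optimal column sets. Taking expectations gives $L\alpha^h\ge q^h/2$. ∎

The smallest instance is $8\times8$. Its optimal clusters have two columns, while FLC returns at least five. Since $|J^*|/n<1/3$, these matrices lie in the parameter range of [1, Theorem 1] for large $h$. By part 1, they even satisfy its conclusion.

The faulty step is [1, Lemma 2]. It splits the error range $[-2w,2w]$ into two halves and bounds the number of columns in each. A column, however, can have some of its rows in one half and some in the other.

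### 4.2 Discriminating Sets

Let $b\ge2$, $w=0$, $\beta=1/2$ and $\gamma=1/4$. Let $B$ be the $2b\times4b$ matrix with $B_{i,j}=1$ exactly when $j\le b$ and $i\ne b+j$. By Observation 2, its encoding has a single cluster, with $I^*=J^*=[b]$.

If $S\subseteq J^*$ omits a column $j\in J^*$, then row $b+j$ coincides on $S$ with every row of $I^*$. So no proper subset of $J^*$ is discriminating. Yet [1, Theorem 1], applied with $\gamma'=0.3$, asserts that at least half of the subsets of a certain size $O(\log b)$ are.

The faulty step here is the bound $(3|J^*|/n)^{|S|}$ on the probability of accepting an outside row. The set $S$ is drawn from $J^*$, so the denominator should be $|J^*|$, and the bound becomes vacuous. Separation supplies the missing estimate.

## 5. Related Work

Growing a cluster from a seed and a logarithmic discriminating sample is the method of Procopiuc, Jones, Agarwal and Murali [2], later simplified by Olson and Lyons [6]. Lonardi, Szpankowski and Yang [5] use random projections to find biclusters. Melkman and Shaham [3] treat additive co-clusters under a maximum error. Shaham, Sarne and Ben-Moshe add lags [4] and fuzziness [1]. We know of no earlier correction or alternative proof of the FLC guarantee.

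Algorithm A is a variant of FLC. The tolerance $3w$, its division into three intervals and the final repetition argument all appear in [1]. Corollary 1 is the exchange argument of [2, 3], with the roles of rows and columns swapped. Describing an offset by one sample and testing it on the others is the sample compression idea of Littlestone and Warmuth [10].

The graph reduction in Theorem 1 is a padded form of the standard one for balanced bicliques, given by Johnson [7]. Peeters [8] proves hardness for the area objective. NP-hardness of exact co-clustering is already noted in [1]. Theorem 1 shows that it persists under the relaxations of the FLC guarantee.

## 6. Discussion, Conclusions and Future Work

The FLC guarantee fails for two independent reasons. Optimality under a general objective does not keep outside rows away from the pattern, and doubling the error can more than double the number of columns. Neither point bears on the experiments reported in [1].

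The corrected guarantee has a short proof. Inequality (2) takes the place of the discriminating set theorem, and the rest is the triangle inequality. The proof needs no auxiliary lemma, no optimality and no union bound over vectors of fuzziness values. It works for every $\rho<1$, whereas the sample bound in [1] requires $3(2F+1)|J^*|<n$.

Two questions remain. The first is whether the factor $(2F+1)^k$ in the run-time can be avoided. The second is whether a natural condition weaker than a sharp column still yields error $2w$.
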